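# The optimal error rate of Bayesian best arm identification with correlated arms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gaussian priors let a bandit algorithm share information between arms. We ask how far this can reduce the probability of recommending an arm that is more than $\epsilon$ from the best. Let $v_T$ be the smallest maximal posterior variance attainable with budget $T$. For every centered, continuous Gaussian prior of infinite rank, we show that the optimal probability of error is $\exp(-(1+o(1))\epsilon^2/(2v_T))$. Finding a good arm is therefore as hard, leading constant included, as predicting the mean of the least predictable arm. One two-batch algorithm attains this rate for all $\epsilon$ at once, while for smooth priors a single batch loses at least half of the exponent. We compute the rate for Matérn and squared-exponential kernels. For finite rank $d$, the exponent is $\epsilon^2T/(2\sigma^2d)$ up to a factor $1+O(d^{-1/3})$, whatever the geometry of the arms.

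## 1. Introduction

In best arm identification a decision maker spends a fixed budget on noisy measurements and is judged by one final recommendation (Bubeck et al., 2009). The alternatives are often related. Nearby traffic sensors report similar speeds, for example, so querying one says something about its neighbours.

Hoffman et al. (2013) combined a Gaussian model of such relations with the gap-based method of Gabillon et al. (2012). They bound the probability that their algorithm, BayesGap, misses the best arm by more than $\epsilon$. They also measure this probability on draws from the prior, for different kernel length-scales. The experiments show gains from modelling correlation, but the proof discards all information shared between arms. This suggests a question: *what is the best possible decay of that probability, and how does correlation enter it?*

Later work gives partial answers. For linear bandits, where Soare et al. (2014) used optimal designs, Maiti et al. (2026) show that the coefficient of $\log(1/\delta)$ in the minimax sample complexity is $\Theta(d/\epsilon^2)$. In kernel-based optimization, upper bounds usually rest on information gain (Srinivas et al., 2010; Vakili et al., 2021). The corresponding high-confidence lower bounds treat particular kernels, in the worst case and up to constants (Cai & Scarlett, 2021; Iwazaki, 2026). Bayesian fixed-budget analyses concern $\epsilon=0$, where the error decays polynomially (Atsidakou et al., 2022; Nguyen et al., 2024). The sharp constants of Degenne & Koolen (2019) concern expected stopping times at a fixed instance.

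The closest result in spirit is that of Hassidim et al. (2020). For $K\to\infty$ unrelated arms and $\delta\ge 1/K$, they find a good arm at the cost of estimating each mean separately, with a matching lower bound for elimination algorithms. We establish such a principle under arbitrary Gaussian correlation, in the large-deviation regime and against all strategies. To our knowledge, the exact rate was not known for any Gaussian prior of infinite rank.

Section 2 states the problem. Section 3 gives the algorithm and Theorem 1, whose proof is in the appendix. Section 4 evaluates the rate for three families of priors, and Section 5 determines what is lost without adaptivity.

## 2. Problem formulation

The arms form a compact metric space $\mathcal A$, possibly finite. The mean reward $\mu$ is a centered Gaussian process on $\mathcal A$ with continuous paths and covariance $G$. Let $\mathcal H$ be its reproducing kernel Hilbert space, with norm $\|\cdot\|$ and features $u_x=G(\cdot,x)$. The map $x\mapsto u_x$ is continuous. We call $d=\dim\mathcal H$ the *rank* of the prior and assume $2\le d\le\infty$.

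In round $t\le T$ the decision maker pulls an arm $a_t$ and sees $y_t=\mu(a_t)+\sigma\xi_t$, where the $\xi_t$ are independent standard normals. It then recommends an arm $\Omega(T)$, with simple regret $R_{\Omega(T)}=\max\mu-\mu(\Omega(T))$. We study

$$P_T^*(\epsilon)=\inf\ \Pr(R_{\Omega(T)}>\epsilon).$$

The infimum is over all adaptive, randomized strategies, and the probability includes the draw of $\mu$.

A *design* is a finite Borel measure $N$ on $\mathcal A$, with mass $|N|$. Put $A_N=\sigma^{-2}\int u_x\otimes u_x\,N(dx)$ and $q_N(g)=\|g\|^2+\sigma^{-2}\int g^2dN$, and define

$$\|u\|_N^2=\langle u,(I+A_N)^{-1}u\rangle=\sup_{g\in\mathcal H\setminus\{0\}}\frac{\langle u,g\rangle^2}{q_N(g)}.\tag{1}$$

If $N$ counts the pulls of any strategy, the posterior is Gaussian, and $\sum c_i\mu(x_i)$ has posterior variance $\|\sum c_iu_{x_i}\|_N^2$. We will often use a consequence of (1) and Cauchy–Schwarz:

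$$|g(x)|\le a\sqrt{q_N(g)}+a'\|g\|_{L^2(N')}\ \ \forall g\in\mathcal H\quad\Longrightarrow\quad\|u_x\|_{N+N'}^2\le a^2+\sigma^2a'^2.\tag{2}$$

Finally, for real $T>0$ define the Bayesian G-optimal value and its effective dimension,

$$v_T=\min_{|N|=T}\max_x\|u_x\|_N^2,\qquad D_T=Tv_T/\sigma^2.$$

The minimum exists by weak compactness. Lemma B1 shows that $v_T\to0$ and $D_T\uparrow d$.

## 3. General shortlist-based exploration

Suppose every arm has posterior variance at most $v$. A gap index compares one arm's upper bound with another's lower bound, so it pays for two confidence radii. This yields the exponent $\epsilon^2/(8v)$. Even the exact variance of a difference is $2v$ for unrelated arms.

We instead compare each arm with a *mixture* of arms that have higher posterior means. If the difference has variance barely above $v$, we discard the arm. The key fact, Lemma B4, is that mixtures drawn from a list of $m$ arms suffice to discard every arm at variance $(1+O(1/m))v$. This holds in any dimension and for any correlation. The list is short enough to be measured almost exactly with a small part of the budget.

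**Algorithm 1.** Shortlist-based exploration.

1. Set $m=\lceil D_T^{1/3}\rceil+2$, $b=\lfloor T/m^2\rfloor$ and $T_1=T-mb$.
2. *First batch.* Make the $T_1$ pulls given by Lemma B3, and call this design $N$. Compute the posterior mean $\hat\mu$, $v=\max_x\|u_x\|_N^2$ and $\tau=v(m+2)/(m-2)$.
3. Set $\mathcal A_0=\mathcal A$. For $j=1,2,\dots$, while $\mathcal A_{j-1}\ne\emptyset$, let
$$s_j\in\operatorname*{arg\,max}_{x\in\mathcal A_{j-1}}\hat\mu(x),\qquad \bar u_j=\frac{2}{j(j+1)}\sum_{i\le j}i\,u_{s_i},$$
$$\mathcal A_j=\{x\in\mathcal A_{j-1}:\|u_x-\bar u_j\|_N^2\ge\tau\}.$$
4. *Second batch.* Pull each entry of the list $b$ times. Return the entry with the highest average in this batch.

Ties are broken measurably, and repeated entries are treated separately. Resampling a small candidate set also appears in Hassidim et al. (2020) and Maiti et al. (2026). Step 3 is related to core-sets for enclosing balls (Bădoiu & Clarkson, 2003), but it selects points in order of posterior mean. This order makes every comparison favourable.

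Let $\Phi$ be the standard normal distribution function. Write $\operatorname{osc}f=\max f-\min f$ and $p(\alpha)=\Pr(\operatorname{osc}\mu\le\alpha)$. Zero lies in the support of a centered Gaussian measure, so $p(\alpha)>0$ for all $\alpha>0$.

**Theorem 1.** *Suppose $1<D_T\le T/36$, which holds for all large $T$.*

*(a) For every strategy and all $\epsilon,\alpha>0$,*
$$\Pr(R_{\Omega(T)}>\epsilon)\ge\Phi\Big(\Phi^{-1}(p(\alpha))-\frac{\epsilon+\alpha}{(1-D_T^{-1/2})\sqrt{v_T}}\Big).$$

*(b) There are a universal constant $C$ and a sequence $e_T\to0$, depending only on the prior and $\sigma$, such that for all $\epsilon>e_T$ Algorithm 1 satisfies*
$$\Pr(R_{\Omega(T)}>\epsilon)\le\exp\Big(-\frac{(\epsilon-e_T)^2}{2v_T\,(1+CD_T^{-1/3}+C\sqrt{D_T/T})}\Big).$$

*In particular, if $d=\infty$ then for every $\epsilon>0$, as $T\to\infty$,*
$$\log P_T^*(\epsilon)\sim-\frac{\epsilon^2}{2v_T},\tag{3}$$
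*and Algorithm 1 attains this rate.*

Correlation thus enters the optimal rate only through $v_T$. The theorem assumes no stationarity, eigenvalue decay or smoothness beyond continuity. The algorithm uses neither $\epsilon$ nor a hardness parameter.

## 4. Model-specific error rates

Theorem 1 reduces a sequential decision problem to a design calculation, which we now carry out.

### 4.1. Linear-Gaussian arms

Let $\mu(x)=u_x^\top\theta$ with $\theta\sim\mathcal N(0,I_d)$, where the $u_x$ span $\mathbb R^d$.

**Corollary 1.** *For every such arm set and every $\epsilon>0$, all limit points of $-T^{-1}\log P_T^*(\epsilon)$ lie in*
$$\Big[\frac{\epsilon^2}{2\sigma^2(d+Cd^{2/3})},\ \frac{\epsilon^2}{2\sigma^2(\sqrt d-1)^2}\Big].$$
*The same holds for the minimax probability of error over $\theta\in\mathbb R^d$.*

*Proof.* The first claim follows from Theorem 1 and $D_T\uparrow d$. The minimax error is at least the Bayes error, so it remains to bound it from above.

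Run Algorithm 1 with $d$ in place of $D_T$. Use a rounded Kiefer–Wolfowitz design for the first batch, least squares for $\hat\mu$, and $A_N^{-1}$ in place of $(I+A_N)^{-1}$. Then $v\le(1+o(1))\sigma^2d/T_1$. By inequality (4) of Appendix A and Cauchy–Schwarz, the squared regret is at most $\tau+2\sigma^2/b$ times a $\chi^2_{d+m}$ variable, for every $\theta$. Finally, $\limsup T(\tau+2\sigma^2/b)\le\sigma^2(d+Cd^{2/3})$. □

As $\delta\to0$, the minimax budget is therefore $(2+O(d^{-1/3}))\sigma^2d\,\epsilon^{-2}\log(1/\delta)$ for *every* arm set. This identifies the leading constant in the bounds of Maiti et al. (2026).

For comparison, take $K$ arms whose means are within $\epsilon$ of each other, an event of positive prior probability. The BayesGap bound then has exponent $\epsilon^2T/(8\sigma^2K)$. For large $d$ the optimum is about $4K/d$ times larger.

### 4.2. Matérn priors

Let $\mathcal A=[0,1]^n$ and $\gamma=2\nu+n$. The unit-variance Matérn kernel with smoothness $\nu>0$ and length-scale $\ell$ is $G(x,y)=(2\pi)^{-n}\int e^{i\omega\cdot(x-y)}S(\omega)d\omega$, where

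$$S(\omega)=c\,(2\nu/\ell^2+|\omega|^2)^{-\gamma/2},\qquad c=\frac{2^n\pi^{n/2}\Gamma(\gamma/2)}{\Gamma(\nu)}\Big(\frac{2\nu}{\ell^2}\Big)^{\nu}.$$

**Corollary 2.** *With $\Lambda=(2\pi)^{-n}\int_{\mathbb R^n}(1+|\omega|^\gamma)^{-1}d\omega$,*
$$\log P_T^*(\epsilon)\sim-\frac{\epsilon^2}{2\Lambda c^{n/\gamma}}\Big(\frac T{\sigma^2}\Big)^{2\nu/(2\nu+n)}.$$

*Proof.* Combine (3) with Lemma D1. □

Doubling the length-scale is thus worth a factor $2^n$ in budget. For $G(x,y)=e^{-|x-y|/\ell}$ on $[0,1]$, the formula reads $\log P_T^*(\epsilon)\sim-(\epsilon^2/\sigma)\sqrt{\ell T/2}$.

### 4.3. Squared-exponential priors

**Corollary 3.** *For $G(x,y)=e^{-|x-y|^2/(2\ell^2)}$ on $[0,1]^n$,*
$$\log P_T^*(\epsilon)\sim-\frac{n!\,\epsilon^2T}{2\sigma^2}\Big(\frac{\log\log T}{\log T}\Big)^n.$$

*Proof.* Combine (3) with Lemma D2. □

This is the kernel whose length-scale Hoffman et al. (2013) vary, and the length-scale has vanished from the leading term. Its benefit is a finite-budget effect, which the bounds of Theorem 1 register through $D_T$.

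## 5. Comparison with non-adaptive exploration

Let $P_T^{\rm na}(\epsilon)$ be the optimal probability of error when all pulls are chosen in advance. The recommendation rule remains arbitrary. Let $\rho_T$ be the minimum of $\max_{x,y}\|u_x-u_y\|_N^2$ over designs consisting of $T$ pulls.

**Theorem 2.** *Let $\mathcal A=[0,1]^n$ and $d=\infty$. Suppose that $\mathcal H$ embeds continuously in a Hölder space $C^\beta(\mathcal A)$ with $\beta>4$. Suppose also that, for some positive function $\psi$, it contains $\psi P$ for every polynomial $P$ of degree at most four. Then for every $\epsilon>0$,*
$$\log P_T^{\rm na}(\epsilon)\sim-\frac{\epsilon^2}{2\rho_T},\qquad 2-o(1)\le\frac{\rho_T}{v_T}\le4+o(1).$$

The proof is in Appendix C. The hypotheses hold for the squared-exponential kernel, and for Matérn kernels with $\nu>4$, where $\mathcal H$ is the Sobolev space of order $\nu+n/2$. For these priors two batches are necessary and sufficient. The second batch uses a vanishing fraction of the budget, yet asymptotically at least doubles the exponent.

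## 6. Conclusion

We determined the optimal error rate for every centered, continuous Gaussian prior of infinite rank, and gave a two-batch algorithm that attains it. At a fixed finite rank our bounds leave a relative gap of $O(d^{-1/3})$. The non-adaptive rate for rough priors also remains open. We have not optimized the lower-order terms or evaluated the algorithm at small budgets.

## A. Proof of Theorem 1

*Part (a).* Let $\mathcal F$ be the final history, including any internal randomness, and let $N$ count the pulls. Choose $X$ to maximize $\|u_X-u_{\Omega(T)}\|_N$, and put $Z=\mu(X)-\mu(\Omega(T))$. Given $\mathcal F$, the variable $Z$ is normal. By Lemma B2 with a point mass at $\Omega(T)$, its standard deviation is at least $s=(1-D_T^{-1/2})\sqrt{v_T}$.

Put $z=(\epsilon+\alpha)/s$, $\Psi(y)=\Phi(\Phi^{-1}(y)-z)$ and $Y=\Pr(Z\ge-\alpha\mid\mathcal F)$. Normality gives $\Pr(Z>\epsilon\mid\mathcal F)\ge\Psi(Y)$. The derivative $\Psi'(y)=\exp(z\Phi^{-1}(y)-z^2/2)$ is positive and increasing, so $\Psi$ is increasing and convex.

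Since $\operatorname{osc}\mu\le\alpha$ forces $Z\ge-\alpha$, we have $\mathbb EY\ge p(\alpha)$. As $R_{\Omega(T)}\ge Z$, Jensen's inequality yields $\Pr(R_{\Omega(T)}>\epsilon)\ge\Psi(p(\alpha))$.

*Part (b).* By Lemma B4 the list has at most $m$ entries, so the budget is respected. Condition on the first batch, which fixes the list. The residual $r=\mu-\hat\mu$ is a centered Gaussian process independent of that batch. The second-batch averages are $\mu(s_i)+\zeta_i$, where the $\zeta_i\sim\mathcal N(0,\sigma^2/b)$ are independent of each other and of $r$.

Let arm $x$ be discarded at step $j$, and put $w_i=2i/(j(j+1))$ for $i\le j$. Then $\|u_x-\bar u_j\|_N^2<\tau$. Also $\hat\mu(x)\le\hat\mu(s_i)$ for all $i\le j$, because $x$ was available when $s_i$ was chosen. If $s_l$ is recommended, then $\mu(s_l)+\zeta_l\ge\sum w_i(\mu(s_i)+\zeta_i)$. Hence

$$\mu(x)-\mu(s_l)\le\Big[r(x)-\sum_{i\le j}w_ir(s_i)\Big]+\Big[\zeta_l-\sum_{i\le j}w_i\zeta_i\Big].\tag{4}$$

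View the right side as a process indexed by all triples $(x,j,l)$ with $\|u_x-\bar u_j\|_N^2\le\tau$. Its supremum bounds the regret. The process is centered Gaussian with variance at most $V=\tau+2\sigma^2/b$, and its expected supremum is at most

$$e_T=\mathbb E\operatorname{osc}r+2\sigma\sqrt{2\log(m)/b}.$$

Neither $V$ nor $e_T$ depends on the data. The Borell–TIS inequality gives $\Pr(R_{\Omega(T)}>\epsilon)\le e^{-(\epsilon-e_T)^2/(2V)}$.

It remains to bound $V$ and $e_T$. Write $D=D_T$ and $\kappa=\sqrt{D/T}\le1/6$. We have $D^{1/3}+2\le m\le4D^{1/3}$ and $m^2\le T$. Thus $b\ge T/(2m^2)$ and $T_1\ge(1-1/m)T$. By Lemma B3,

$$V\le v_T\Big[\frac{1+4D^{-1/3}}{1-1/m-2\kappa}+64D^{-1/3}\Big]\le v_T(1+CD^{-1/3}+C\kappa),$$

since $1/m+2\kappa\le2/3$. The first term of $e_T$ tends to zero by Lemma B5, as $v\le3v_T$. The second is $O(\sqrt{v_T})$.

When $d=\infty$, Lemma B1 gives $D_T\to\infty$ and $D_T/T\to0$. Now use $\log\Phi(-z)\sim-z^2/2$ in (a), and let $\alpha\to0$ after $T\to\infty$. Together with (b), this proves (3). □

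## B. Lemmas

We use three standard results.

- **Borell–TIS** (see Adler & Taylor, 2007). A continuous centered Gaussian process $Z$ on a compact set, with variances at most $V$, has $\mathbb E\sup Z<\infty$ and $\Pr(\sup Z>\mathbb E\sup Z+z)\le e^{-z^2/(2V)}$ for $z>0$.
- **Kiefer & Wolfowitz (1960).** For a $k$-dimensional space $E$ of continuous functions on $\mathcal A$, some finitely supported probability measure $\pi$ satisfies $\|g\|_\infty^2\le k\int g^2d\pi$ for all $g\in E$.
- **Shift inequality** (Kuelbs & Li, 1998). A centered Gaussian measure satisfies $\Pr(B+h)\ge\Phi(\Phi^{-1}(\Pr(B))-\|h\|)$ for Borel sets $B$, where $\|h\|$ is the Cameron–Martin norm.

**Lemma B1.** *We have $v_T\to0$ and $D_T\uparrow d$. Moreover, if a design $N_0$ satisfies $\|g\|^2\le\sigma^{-2}\int g^2dN_0$ on a $k$-dimensional subspace $E\subset\mathcal H$, then*
$$v_T\ge\sigma^2k/(T+|N_0|).\tag{5}$$

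*Proof.* For $\lambda\ge1$ we have $q_{\lambda N}\le\lambda q_N$, so $D_T$ is nondecreasing. Spreading mass $T$ evenly over a finite $a$-net $F$ of $\{u_x\}$ gives $v_T\le a^2+\sigma^2|F|/T$ by (2). Hence $v_T\to0$.

For (5), take any $N$ of mass $T$ and an $L^2(N+N_0)$-orthonormal basis $(f_i)$ of $E$. Restricting (1) to $E$ gives $\|u_x\|_N^2\ge\sigma^2\sum_if_i(x)^2$. This sum has integral $k$ against $N+N_0$, which proves (5).

Every finite-dimensional $E$ admits such an $N_0$, because finitely many evaluations separate its elements. So $\lim D_T\ge d$. When $d<\infty$, Kiefer–Wolfowitz gives $D_T\le d$. □

**Lemma B2.** *If $|N|=T$ and $\bar u=\int u_x\,\pi(dx)$ for a probability measure $\pi$, then*
$$\max_x\|u_x-\bar u\|_N\ge\sqrt{v_T}-\sigma/\sqrt T.$$

*Proof.* Call the left side $a$. For all $g$ and $x$ we have $|g(x)|\le a\sqrt{q_N(g)}+\|g\|_{L^2(\pi)}$. Applying (2) with $N'=t\pi$ gives $v_{T+t}\le a^2+\sigma^2/t$. By Lemma B1, $Tv_T\le(T+t)(a^2+\sigma^2/t)$. The infimum of the right side over $t>0$ is $(a\sqrt T+\sigma)^2$. □

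The next lemma adapts the lower barrier argument of Batson et al. (2012) to include the prior. See Allen-Zhu et al. (2021) for related rounding results in finite dimensions.

**Lemma B3.** *Let $\kappa=\sqrt{D_T/T}$, and let $T_1$ be an integer with $2\kappa T<T_1\le T$. Some design $N$ of $T_1$ pulls satisfies $\max_x\|u_x\|_N^2\le v_T/(T_1/T-2\kappa)$.*

*Proof.* Let $N^*$ attain $v_T$. Put $A=A_{N^*}$, $\delta=1/(T+T\kappa)$ and $\phi(Q)=\operatorname{tr}(AQ^{-1})$. Call $Q$ *admissible* if it is positive, boundedly invertible and has $\phi(Q)\le T\kappa$. The operator $\kappa(I+A)$ is admissible, since

$$\operatorname{tr}A(I+A)^{-1}=\sigma^{-2}\int\|u_x\|_{N^*}^2\,N^*(dx)\le T\kappa^2.$$

We claim that if $Q$ is admissible, then so is $Q^+=Q-\delta A+\sigma^{-2}u_x\otimes u_x$ for some $x$. Let $a_i$ be the eigenvalues of $Q^{-1/2}AQ^{-1/2}$. Since $\delta\sum a_i<1$, the operator $Q'=Q-\delta A$ is positive and invertible.

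Put $b_i=a_i/(1-\delta a_i)$ and $J=\sum a_ib_i$, so that $\phi(Q')=\sum b_i=\phi(Q)+\delta J$. Using $T+\phi(Q)\le1/\delta$ and $J^2\le\phi(Q)\sum a_ib_i^2$, we get

$$(T+\phi(Q'))\,\delta J\le J+\delta^2J^2\le\sum a_ib_i(1+\delta b_i)=\sum b_i^2.$$

With $z=u_x/\sigma$, the Sherman–Morrison formula gives

$$\phi(Q')-\phi(Q^+)=\frac{\langle z,Q'^{-1}AQ'^{-1}z\rangle}{1+\langle z,Q'^{-1}z\rangle}.$$

Against $N^*$, the numerator integrates to $\sum b_i^2$ and the denominator to $T+\phi(Q')$. Some $x$ therefore makes the ratio at least $\delta J$. Then $\phi(Q^+)\le\phi(Q)$, which proves the claim.

After $T_1$ steps we have $\kappa I+A_N\succeq(T_1\delta-\kappa)A$. Both $1-\kappa$ and $T_1\delta-\kappa$ are at least $T_1/T-2\kappa$. Hence $I+A_N\succeq(T_1/T-2\kappa)(I+A)$, and inverting finishes the proof. □

**Lemma B4.** *Step 3 of Algorithm 1 selects at most $m$ entries.*

*Proof.* Suppose it selects $k=m+1$ entries. Put $W_j=j(j+1)/2$ and $Z_j=\sum_{i\le j}i\,\|u_{s_i}-\bar u_j\|_N^2$. A weighted mean minimizes the weighted sum of squared distances, so comparison with the origin gives $Z_k\le vW_k$.

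On the other hand $Z_1=0$, and for $j\ge2$ the update formula for a weighted variance gives

$$Z_j-Z_{j-1}=\frac{jW_{j-1}}{W_j}\|u_{s_j}-\bar u_{j-1}\|_N^2\ge\frac{j(j-1)}{j+1}\,\tau,$$

because $s_j\in\mathcal A_{j-1}$. Since $j(j-1)/(j+1)>j-2$ for every $j\ge1$,

$$Z_k>\tau(W_k-2k)=\tau W_k\frac{m-2}{m+2}=vW_k.$$

This is a contradiction. □

**Lemma B5.** *Along deterministic designs of pulls with $\rho=\max_{x,y}\|u_x-u_y\|_N^2\to0$, the residual $r=\mu-\hat\mu$ satisfies $\mathbb E\operatorname{osc}r\to0$.*

*Proof.* Let $F$ be a finite $a$-net of $\mathcal A$, and let $M_a(f)$ be the modulus of continuity of $f$ at distance $a$. Since $\hat\mu$ is centered and independent of $r$, Jensen's inequality gives $\mathbb EM_a(r)\le\mathbb EM_a(\mu)$. Bounding the maximum of $|F|^2$ Gaussian differences, we obtain

$$\mathbb E\operatorname{osc}r\le2\sqrt{\rho\log|F|}+2\,\mathbb EM_a(\mu).$$

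Let $\rho\to0$ and then $a\to0$, using dominated convergence. □

## C. Proof of Theorem 2

*Comparing $\rho_T$ and $v_T$.* Lemma B3 and the triangle inequality give $\rho_T\le(4+o(1))v_T$. For the other direction, let $N$ attain $\rho_T$. Choose a probability measure $\pi$, with mean feature $\bar u$, that maximizes

$$W=\int\|u_x-\bar u\|_N^2\,d\pi=\tfrac12\iint\|u_x-u_y\|_N^2\,d\pi\,d\pi\le\rho_T/2.$$

Moving weight $t$ to an arm $x$ changes $W$ to $(1-t)W+t(1-t)\|u_x-\bar u\|_N^2$. Optimality therefore forces $\|u_x-\bar u\|_N^2\le W$ for every $x$, which is Jung's classical bound. Lemma B2 now gives $\rho_T\ge2(1-D_T^{-1/2})^2v_T$ for large $T$.

*Upper bound on the error.* Use this design and recommend a maximizer of $\hat\mu$. The regret is at most $\max_{x,y}(r(x)-r(y))$. Borell–TIS and Lemma B5 bound the error by $\exp(-(\epsilon-o(1))^2/(2\rho_T))$.

*Lower bound on the error.* Condition on the strategy's randomness, which fixes its design $N$ and recommendation rule. Fix $\alpha>0$ and put $\epsilon'=\epsilon+3\alpha$. All constants below are independent of $N$ and $T$.

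Let $(x,y)$ maximize $\rho=\|u_x-u_y\|_N^2$, so that $\rho\ge\rho_T$. Set $h=(\epsilon'/\rho)(I+A_N)^{-1}(u_x-u_y)$. Then

$$h(x)-h(y)=\epsilon',\qquad q_N(h)=\epsilon'^2/\rho,\qquad\operatorname{osc}h\le\epsilon',$$

the last by Cauchy–Schwarz and maximality of $\rho$. Apply the interpolation inequality $\|\nabla f\|_\infty\le C'\|f\|_\infty^{1-1/\beta}\|f\|_{C^\beta}^{1/\beta}$ to $f=h-h(x)$. It shows that $h$ is $L$-Lipschitz with $L=O(\rho_T^{-1/(2\beta)})$. Define

$$g(z)=-\frac{\epsilon'(L/\alpha)^4}{\min\psi}\,\psi(z)\,|z-x|^2|z-y|^2.$$

Since $\beta>4$, we have $\|g\|=O(L^4)=o(\rho_T^{-1/2})$.

Under the mean functions $g+h$ and $g-h$, an arm $z$ has regret at least $h(x)-h(z)-g(z)$ and $h(z)-h(y)-g(z)$, respectively. If $z$ is within $\alpha/L$ of $x$ or $y$, one of these is at least $\epsilon'-\alpha$. Otherwise $g(z)\le-\epsilon'$, and their sum is at least $3\epsilon'$. So when $\operatorname{osc}\mu\le\alpha$, every arm has regret above $\epsilon$ under at least one of $\mu+g\pm h$.

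Now shift the Gaussian pair $(\mu,\xi)$ by

$$k_\pm=\big(g\pm h,\ \mp(h(a_t)/\sigma)_{t\le T}\big).$$

Both shifts produce the same rewards, and hence the same recommendation. If $\mathcal E$ is the set of pairs on which the strategy errs, it follows that $\Pr(\mathcal E-k_+)+\Pr(\mathcal E-k_-)\ge p(\alpha)$. Each shift has Cameron–Martin norm at most $\sqrt{q_N(h)}+\|g\|$. The shift inequality gives

$$\Pr(\mathcal E)\ge\Phi\big(\Phi^{-1}(p(\alpha)/2)-(\epsilon'+o(1))/\sqrt{\rho_T}\big).$$

Let $T\to\infty$ and then $\alpha\to0$. □

## D. Model-specific lemmas

The first constant is the classical Wiener filtering error. We check that neither the choice of design nor the boundary changes it. Hats now denote Fourier transforms.

**Lemma D1.** *For the Matérn prior, $v_T\sim\Lambda c\,w^{2\nu}$, where $w=(\sigma^2/(cT))^{1/\gamma}$.*

*Proof.* For the lower bound, define $f$ on $\mathbb R^n$ by $\hat f=S/(1+TS/\sigma^2)$. Each translate of $f$, restricted to $\mathcal A$, has squared $\mathcal H$-norm at most $(2\pi)^{-n}\int\hat f^2/S$. For any $N$ of mass $T$, Fubini and Plancherel give

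$$\int_{\mathcal A}q_N(f(\cdot-x))\,dx\le(2\pi)^{-n}\int\hat f^2\,(1/S+T/\sigma^2)=f(0).$$

By (1), some $x$ has $\|u_x\|_N^2\ge f(0)$. Rescaling $\omega$ by $w$ shows that $f(0)\sim\Lambda cw^{2\nu}$.

For the upper bound, let $h\in L^2(\mathbb R^n)$ have compact support. Suppose $x+w\operatorname{supp}h\subset\mathcal A$, and that $N$ has density at least $LT$ on this set. Split $g(x)$ into $\int h(z)g(x+wz)dz$ and a remainder. Then (2) and $S(\omega)\le c|\omega|^{-\gamma}$ give

$$\|u_x\|_N^2\le cw^{2\nu}\big(B(h)+\|h\|_2^2/L\big),\qquad B(h)=(2\pi)^{-n}\int|1-\hat h|^2|\omega|^{-\gamma}d\omega.\tag{6}$$

*Interior points.* Without the support constraint, $B(h)+\|h\|_2^2$ has minimum $\Lambda$, at $\hat h=1/(1+|\omega|^\gamma)$. Compactly supported functions approach this value. To see this, first take a nearly optimal Schwartz function whose transform equals one near zero. Truncate it to a large ball. Then restore its moments of order at most $\lfloor\nu\rfloor$ by adding a polynomial restricted to the unit cube.

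As the ball grows, the total change $e$ satisfies $\|e\|_2\to0$ and $|\hat e(\omega)|\le o(1)\min(1,|\omega|^{\lfloor\nu\rfloor+1})$, so $B$ converges too. For any $\lambda>0$, density $T$ therefore gives variance at most $(\Lambda+\lambda)cw^{2\nu}$ outside a boundary strip of width $O(w)$.

*Boundary points.* Take a polynomial restricted to the unit cube, with integral one and vanishing moments of orders $1,\dots,\lfloor\nu\rfloor$. It has $B<\infty$. Rescaling its support by a factor $a$, with its integral fixed, multiplies $B$ by $a^{2\nu}$. Choose $a$ so that $B\le\Lambda/2$, and then $L$ so that $\|h\|_2^2/L\le\Lambda/2$. Reflect coordinates so that the support points into $\mathcal A$. By (6), density $LT$ on a strip of width $O(w)$ handles all remaining points.

The total mass is $T'=(1+O(w))T$, and $v_T\le(T'/T)v_{T'}$ by Lemma B1. Let $T\to\infty$ and then $\lambda\to0$. □

The order in the next lemma also appears in the worst-case bound of Iwazaki (2026) on the sphere.

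**Lemma D2.** *For the squared-exponential prior, $D_T\sim(\log T/\log\log T)^n/n!$.*

*Proof.* Let $\psi(x)=e^{-|x|^2/(2\ell^2)}$. The functions $\psi(x)(x/\ell)^{\mathbf j}/\sqrt{\mathbf j!}$, over multi-indices $\mathbf j$, form an orthonormal basis of $\mathcal H$ (Steinwart et al., 2006). Let $E_k$ be the span of those with $|\mathbf j|\le k$. Its dimension is $d_k=\binom{k+n}n\sim k^n/n!$. Fix $\lambda\in(0,1)$.

The component of $g$ orthogonal to $E_k$ has supremum norm at most $t_k\|g\|$, where

$$t_k^2=\sum_{j>k}(n/\ell^2)^j/j!=e^{-k\log k+O(k)}.$$

With $\pi$ a Kiefer–Wolfowitz measure for $E_k$, it follows that

$$|g(x)|\le\sqrt{d_k}\,\|g\|_{L^2(\pi)}+(1+\sqrt{d_k})\,t_k\|g\|.$$

By (2), $v_T\le d_k(\sigma^2/T+4t_k^2)$. For $k=\lceil(1+\lambda)\log T/\log\log T\rceil$ we have $Tt_k^2\to0$, so $D_T\le(1+o(1))d_k$.

Conversely, the orthonormal product Legendre polynomials of total degree at most $k$ on $[0,1]^n$ have coefficients of size $e^{O(k)}$. Expand $g/\psi$ in this basis and use $\mathbf j!\le k!$. This gives $\|g\|^2\le k!\,e^{O(k)}\int_{\mathcal A}g^2dx$ for $g\in E_k$. So (5) applies with $|N_0|=e^{k\log k+O(k)}$. For $k=\lfloor(1-\lambda)\log T/\log\log T\rfloor$ this mass is $o(T)$, and $D_T\ge(1-o(1))d_k$. Letting $\lambda\to0$ completes the proof. □
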